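# A Short Convergence Proof for Smoothing Coordinate Descent in Minimax Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimax sparse logistic regression selects features through a sequence of nonsmooth subproblems, which Tan, Tsang, and Wang solve by coordinate descent on a smooth approximation. Their main theorem bounds the error by a geometric term plus a smoothing error, and its proof relies on the Luo–Tseng theory. This paper gives a short, self-contained proof that covers every nondecreasing sequence of smoothing parameters. The entropy term is replaced by a tangent plane, after which one inequality telescopes over the coordinates. The argument also shows that the iterates converge whenever the reciprocals of the smoothing parameters have an infinite sum. Two examples show that this condition is sharp and that the constants in the main theorem must, in general, depend on the parameter sequence.**

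***Index Terms*— Convergence rate, coordinate descent, minimax problem, smoothing method, sparse logistic regression.**

## I. Introduction

Sparse logistic regression (LR) is used when a classifier should depend on a few features out of very many. In the minimax sparse LR model of Tan, Tsang, and Wang [10], a cutting plane method generates $T$ candidate feature subsets, and one then minimizes the maximum $f$ of the corresponding dual LR objectives. To do so, $f$ is smoothed with a parameter $q_k$, and coordinate descent is applied while $q_k$ increases.

The theoretical contribution of [10] is its rate theorem [10, Th. 3]. For a nondecreasing sequence $\{q_k\}$, it asserts that there are $k_0$ and $\kappa_{q_k}\in(0,1)$ such that the iterates $\boldsymbol\alpha^k$ and the minimizer $\boldsymbol\alpha^*$ satisfy

$$f(\boldsymbol\alpha^k)-f(\boldsymbol\alpha^*)\le \kappa_{q_k}^{\,k-k_0}\big(f(\boldsymbol\alpha^{k_0})-f(\boldsymbol\alpha^*)\big)+\frac{2\log T}{q_k}\qquad\forall k\ge k_0. \tag{1}$$

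The original proof has two drawbacks. First, it needs upper bounds on a Hessian that blows up at the boundary of the domain, and it imports the linear rate from Luo and Tseng [6]. Second, that rate concerns a fixed $q$, and the passage to a varying $q_k$ is not justified. Later analyses of coordinate descent [2], [4], [5] are more elementary than [6]. They also treat a fixed objective, and they need separate estimates for the decrease and for the remaining gap.

This paper makes three contributions.

1. The linear rate for fixed $q$ is obtained from one telescoping inequality.
2. The bound (1) is proved for every nondecreasing $\{q_k\}$, using only Taylor's formula and convexity.
3. The companion convergence statement [10, Th. 2] is shown to hold on all instances if and only if $\sum_k1/q_k=\infty$.

Section II sets up the problem, and Section III presents the analysis. Section IV gives the examples, and Section V concludes. The complete proof of (1) consists of Proposition 1, Lemma 1, and Appendix A.

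## II. Minimax Sparse LR Subproblem

### A. Notation

A prime denotes the transpose of a vector or matrix, or the derivative of a scalar function. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla_i$ for the $i$th partial derivative, and $\odot$ for the entrywise product. Let $C>0$ and $\mathcal A=[0,C]^n$, and put $0\log0=0$. A *schedule* is a sequence $0<q_0\le q_1\le\cdots$.

### B. Minimax Problem

Given positive semidefinite matrices $\mathbf Q_1,\dots,\mathbf Q_T$, the subproblem is

$$\min_{\boldsymbol\alpha\in\mathcal A}f(\boldsymbol\alpha),\qquad f=\max_{1\le t\le T}f_t,\qquad f_t(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha'\mathbf Q_t\boldsymbol\alpha+G(\boldsymbol\alpha), \tag{2}$$

where $G(\boldsymbol\alpha)=\sum_i g(\alpha_i)$ and $g(s)=s\log s+(C-s)\log(C-s)$. In [10], $\mathbf Q_t=(\mathbf X'\mathrm{diag}(\mathbf d^t)\mathbf X)\odot(\mathbf y\mathbf y')$ for data $\mathbf X$, labels $\mathbf y$, and feature indicators $\mathbf d^t$.

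Since $f$ is continuous and strictly convex on $\mathcal A$, it has a unique minimizer $\boldsymbol\alpha^*$. Write $f^*=f(\boldsymbol\alpha^*)$.

## III. Smoothing Coordinate Descent

### A. Smoothing Function

For $q>0$, the smoothed objective, written $f(\boldsymbol\alpha,q)$ in [10], is

$$F_q=\frac1q\log\sum_t e^{qf_t}=H_q+G,\qquad H_q(\boldsymbol\alpha)=\frac1q\log\sum_t e^{q\boldsymbol\alpha'\mathbf Q_t\boldsymbol\alpha/2}.$$

Define

$$\sigma=\frac4C,\qquad \rho=\max\{\sigma,\|\mathbf Q_1\|,\dots,\|\mathbf Q_T\|\},\qquad L_q=\rho+4nC^2\rho^2q,\qquad \theta_q=\frac{\sigma}{nL_q}.$$

Then $0<\theta_q<1$. As $q$ grows, $\theta_q$ decreases and $q\theta_q$ increases. The following facts are standard (cf. [12], [13]).

**Proposition 1:**

1. On $\mathcal A$, $f\le F_q\le f+(\log T)/q$, and $F_q$ is nonincreasing in $q$.
2. $H_q$ is convex on $\mathbb R^n$, and $\nabla^2H_q\preceq L_q\mathbf I$ on $[-2C,2C]^n$.
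3. $F_q$ is $\sigma$-strongly convex on $\mathcal A$, and its minimizer in any one coordinate lies in $(0,C)$.

*Proof:* For 1), write $F_q-f=q^{-1}\log\sum_te^{q(f_t-f)}$. The sum lies in $[1,T]$ and is nonincreasing in $q$.

For 2), take the mean and variance over $t$ with probabilities proportional to $e^{q\boldsymbol\alpha'\mathbf Q_t\boldsymbol\alpha/2}$. Differentiation gives

$$\mathbf v'\nabla^2H_q(\boldsymbol\alpha)\mathbf v=\mathrm E[\mathbf v'\mathbf Q_t\mathbf v]+q\,\mathrm{Var}[\mathbf v'\mathbf Q_t\boldsymbol\alpha],$$

which lies between $0$ and $(\rho+q\rho^2\|\boldsymbol\alpha\|^2)\|\mathbf v\|^2$.

For 3), note that $g''(s)=C/(s(C-s))\ge\sigma$, and that $g'(s)=\log(s/(C-s))$ tends to $-\infty$ at $0$ and to $+\infty$ at $C$. ∎

### B. Coordinate Descent Update

A *sweep* minimizes $F_q$ exactly in coordinates $1,\dots,n$ in turn. The method analyzed in [10] is as follows.

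> **Algorithm 1** Smoothing Coordinate Descent
>
> Choose $\boldsymbol\alpha^0\in(0,C)^n$ and a schedule $\{q_k\}$.
> For $k=0,1,\dots$, obtain $\boldsymbol\alpha^{k+1}$ from $\boldsymbol\alpha^k$ by a sweep on $F_{q_k}$.

By Proposition 1, all iterates lie in $(0,C)^n$, and each update makes the corresponding partial derivative vanish.

**Lemma 1:** If a sweep on $F_q$ takes $\mathbf a$ to $\mathbf b$, then

$$F_q(\mathbf b)+\theta_q\big(F_q(\mathbf b)-F_q(\mathbf z)\big)\le F_q(\mathbf a)\qquad\forall\,\mathbf z\in\mathcal A. \tag{3}$$

*Proof:* Drop the subscript $q$. Replace $G$ by its tangent plane at $\mathbf b$, and step from $\mathbf b$ away from $\mathbf z$:

$$\varphi(\mathbf v)=H(\mathbf v)+G(\mathbf b)+\nabla G(\mathbf b)'(\mathbf v-\mathbf b),\qquad \mathbf p=\mathbf b+\theta(\mathbf b-\mathbf z).$$

The function $\varphi$ is defined on $\mathbb R^n$ and has the same Hessian as $H$. It is at most $F$ on $\mathcal A$, with the same value and gradient at $\mathbf b$. For $0\le i\le n$, put

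$$\mathbf b^i=(b_1,\dots,b_i,a_{i+1},\dots,a_n)',\qquad \mathbf p^i=(p_1,\dots,p_i,a_{i+1},\dots,a_n)'.$$

These points lie in $[-2C,2C]^n$, and $\|\mathbf p^i-\mathbf b^i\|\le\theta R$, where $R=\|\mathbf b-\mathbf z\|$.

The point $\mathbf b^i$ is the result of the $i$th update. Since $G$ is separable, $\nabla_i\varphi(\mathbf b^i)=\nabla_iF(\mathbf b^i)=0$. The tangent plane of $\varphi$ at $\mathbf b^i$ therefore takes equal values at $\mathbf p^i$ and $\mathbf p^{i-1}$. Taylor's formula at $\mathbf p^i$ and convexity at $\mathbf p^{i-1}$ give

$$\varphi(\mathbf p^i)-\tfrac12L\theta^2R^2\ \le\ \varphi(\mathbf b^i)+\nabla\varphi(\mathbf b^i)'(\mathbf p^i-\mathbf b^i)\ \le\ \varphi(\mathbf p^{i-1}). \tag{4}$$

Sum over $i=1,\dots,n$ and use $nL\theta=\sigma$. Then apply the convexity of $\varphi$ and the strong convexity of $F$:

$$\begin{aligned}F(\mathbf a)\ge\varphi(\mathbf a)&\ge\varphi(\mathbf p)-\tfrac12\theta\sigma R^2\\ &\ge F(\mathbf b)+\theta\big(\nabla F(\mathbf b)'(\mathbf b-\mathbf z)-\tfrac12\sigma R^2\big)\\ &\ge F(\mathbf b)+\theta\big(F(\mathbf b)-F(\mathbf z)\big).\qquad\blacksquare\end{aligned}$$

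The order of the coordinates is immaterial, and (3) persists if further updates lower $F_q(\mathbf b)$. The results below thus also allow reordered sweeps and several sweeps per iteration. Appendix C covers almost cyclic orders.

### C. Convergence

Let $\delta_k=f(\boldsymbol\alpha^k)-f^*$. The first assertion below is [10, Th. 3].

**Theorem 1:** For every schedule, there exist $k_0$ and numbers $\kappa_{q_k}\in(0,1)$ such that the iterates of Algorithm 1 satisfy (1). Moreover,

$$\delta_k\le(1+\theta_{q_k})^{-(k-m)}\,\delta_m+\frac{\log T}{q_m}\qquad\forall\,k\ge m\ge0. \tag{5}$$

If the schedule is bounded, (1) holds with $\kappa_q=1/(1+\theta_q)$ and any $k_0$ such that $2q_{k_0}\ge\sup_kq_k$.

Appendix A contains the proof. For constant $q$, (5) gives (1) with $k_0=0$ and half the smoothing error. Here $1-\kappa_q$ has order $q^{-1}$, compared with $q^{-3}$ in [10, App. C].

For unbounded schedules, $\kappa_q$ may depend on the schedule, and (1) does not imply $\delta_k\to0$. Section IV shows that both limitations are unavoidable. Convergence is instead governed by the next result, proved in Appendix B.

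**Theorem 2:** Let $\bar q=\lim_kq_k\in(0,\infty]$ and put $F_\infty=f$. If $\sum_k1/q_k=\infty$, then $\boldsymbol\alpha^k$ converges to the minimizer of $F_{\bar q}$ on $\mathcal A$.

### D. Discussion of Related Work

For fixed $q$, the shortest earlier route known to us is the three-step scheme of Hong *et al.* [4] and Li *et al.* [5]. It bounds the decrease from below by the squared step length, bounds the gap from above by the same quantity, and combines the two. Applied directly, it gives $\sigma^2/(nL_q^2)$ in place of $\theta_q$. This has order $q^{-2}$, whereas our treatment of unbounded schedules needs order $q^{-1}$.

The better order can be recovered by measuring the decrease through gradient differences and cocoercivity, as in the analysis of exact block minimization in [4]; see also [2, Sec. 11.2]. That analysis is the closest earlier work, and we claim no novelty for the order of the fixed-$q$ rate. The simplification is that (4) replaces both estimates. No step length or gradient difference is ever bounded, and cocoercivity is not needed.

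Comparing a tangent plane with a quadratic bound at an auxiliary point is a device from the textbook proof of cocoercivity [7, Th. 2.1.5]. Subgradients of the separable term at the end of a sweep are used in [4], [5], and in Park's sharp analysis of composite quadratics [8]. Gladin and Ibodova [3] obtain related bounds for box-constrained quadratics. The last two results do not cover $H_q$, which is generally not quadratic.

Varying smoothing parameters have been studied for other algorithms, including feedback rules [9] and randomized primal-dual coordinate descent [1]. We know of no earlier complete proof of (1) for arbitrary schedules.

### E. Computational Complexity

Let $T\ge2$ and $0<\epsilon<\delta_0$, and fix $q=2(\log T)/\epsilon$. By (5), $\delta_k\le\epsilon$ once $k\ge(1+1/\theta_q)\log(2\delta_0/\epsilon)$. For fixed data, this is $O(\epsilon^{-1}\log\epsilon^{-1})$ sweeps.

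## IV. Examples

The examples show the limits of the two theorems and are not used in their proofs. Both have $T=2$ and arise from data with two features, with $\mathbf d^t=\mathbf e_t$ the $t$th unit vector.

### A. Dependence of the Factor on the Schedule

Let $n=C=1$, $\mathbf Q_1=2$, and $\mathbf Q_2=1$. We show that for any function $q\mapsto\kappa_q\in(0,1)$ fixed in advance, some schedule violates (1) for every $k_0$. In particular, no formula in $q$ and the data, such as that of [10, App. C], serves all schedules.

On $(0,1)$, we have $F_q'(\alpha)<g'(\alpha)+2\alpha=f'(\alpha)$. The minimizer of $F_q$ therefore differs from $\alpha^*$, and its gap $\varepsilon(q)$ in $f$ is positive. One sweep reaches this minimizer, so $\delta_{k+1}=\varepsilon(q_k)$.

Let $D=\max_{\mathcal A}f-f^*$. Choose $0<s_0<s_1<\cdots$ and integers $0=N_0<N_1<\cdots$ such that

$$\frac{2\log2}{s_{j+1}}<\frac{\varepsilon(s_j)}2,\qquad \kappa_{s_{j+1}}^{\,N_{j+1}-j}D<\frac{\varepsilon(s_j)}2.$$

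Set $q_k=s_j$ for $N_j\le k<N_{j+1}$. For $k_0=j$, inequality (1) fails at $k=N_{j+1}$, where its left side equals $\varepsilon(s_j)$.

### B. Stalling Under Fast Schedules

Coordinate descent can stall at a nonseparable kink, a classical phenomenon (cf. [11]). Smoothing does not prevent this if $S=\sum_k1/q_k<\infty$.

Given such a schedule, take $n=2$, $C=200S$, $\mathbf Q_t=(2/C)\mathbf e_t\mathbf e_t'$, and $\boldsymbol\alpha^0=(C/2,C/2)'$. If an update sets one coordinate to $Cv$ while the other equals $Cw$, its optimality condition is

$$\log\frac{1-v}{v}=\frac{2v}{1+e^{qC(w^2-v^2)}}.$$

If $v\le0.45$, the left side is at least $\log(11/9)\ge2/11$. Then $e^{qC(w^2-v^2)}<4$, so $v^2\ge w^2-2/(qC)$. Hence each update lowers $\min\{0.45^2,(\alpha_1/C)^2,(\alpha_2/C)^2\}$ by at most $2/(qC)$. The total loss is at most $4S/C=0.02$, so both coordinates always exceed $0.42C$.

By symmetry and uniqueness, $\boldsymbol\alpha^*=(Cv^*,Cv^*)'$. Minimizing along the diagonal gives $\log((1-v^*)/v^*)=v^*$. Since $\log(58/42)\le16/42<0.42$, we have $v^*<0.42$, and the iterates stay away from $\boldsymbol\alpha^*$.

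Thus the hypothesis of Theorem 2 cannot be weakened. In particular, with one sweep per iteration, [10, Th. 2] fails for geometric schedules.

## V. Conclusion

The rate theorem of [10] follows from the one-sweep inequality (3), which is proved by linearizing the entropy and summing (4). The proof covers all nondecreasing schedules and gives explicit constants for bounded ones. The same inequality shows convergence when $\sum_k1/q_k=\infty$, and this condition is sharp. As in the analysis of [10], the coordinate minimizations are assumed exact.

## Appendix A
## Proof of Theorem 1

Let $u_k=F_{q_k}(\boldsymbol\alpha^k)$. Neither a sweep nor an increase of $q$ raises the smoothed objective, so

$$f(\boldsymbol\alpha^{k+1})\le u_{k+1}\le F_{q_k}(\boldsymbol\alpha^{k+1})\le u_k. \tag{6}$$

For $j\ge m$ and $\mathbf z\in\mathcal A$, combine (3), (6), and $F_{q_j}\le F_{q_m}$ to get

$$(1+\theta_{q_j})\big(u_{j+1}-F_{q_m}(\mathbf z)\big)\le u_j-F_{q_m}(\mathbf z).$$

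Iterating gives

$$u_k\le P\,u_m+(1-P)F_{q_m}(\mathbf z),\qquad P=\prod_{j=m}^{k-1}\frac1{1+\theta_{q_j}}. \tag{7}$$

With $\mathbf z=\boldsymbol\alpha^*$, Proposition 1 yields $\delta_k\le P\delta_m+(\log T)/q_m$. Since $\theta_{q_j}\ge\theta_{q_k}$ for $j\le k$, this proves (5).

*Case 1: the schedule is bounded, or $T=1$.* Take $\kappa_q=1/(1+\theta_q)$. Then (5) with $m=k_0$ implies (1), provided that $2q_{k_0}\ge\sup_kq_k$ or $\log T=0$.

*Case 2: $q_k\to\infty$ and $T\ge2$.* Fix any $m$. We claim that $c=\sup_{k\ge m}f(\boldsymbol\alpha^k)$ is attained.

Suppose not. Then $f^*\le f(\boldsymbol\alpha^k)<c$ for all $k\ge m$, and $c=\limsup_k f(\boldsymbol\alpha^k)$. By (6), $u_k\ge c$, so

$$\Phi_k:=q_k(u_k-c)=\log\sum_te^{q_k(f_t(\boldsymbol\alpha^k)-c)}\ge0.$$

For $k\ge m$, the exponents in $\Phi_{k+1}$ are negative, so replacing $q_{k+1}$ by $q_k$ cannot decrease them. Using this, and then (3) with $\mathbf z=\boldsymbol\alpha^*$ and $F_{q_k}(\boldsymbol\alpha^{k+1})\ge u_{k+1}\ge c$, we obtain

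$$\Phi_{k+1}\le q_k\big(F_{q_k}(\boldsymbol\alpha^{k+1})-c\big)\le\Phi_k-q_k\theta_{q_k}\Big(c-f^*-\frac{\log T}{q_k}\Big).$$

For large $k$, the subtracted term is at least $q_0\theta_{q_0}(c-f^*)/2>0$. This contradicts $\Phi_k\ge0$ and proves the claim.

Let $k_0\ge m$ attain the supremum, so that $\delta_k\le\delta_{k_0}$ for $k\ge k_0$. Since $\kappa^{k-k_0}\ge1-k(1-\kappa)$ for $\kappa\in(0,1)$, inequality (1) holds provided that

$$k(1-\kappa_{q_k})\,\delta_{k_0}\le\frac{2\log T}{q_k}\qquad\forall k\ge k_0. \tag{8}$$

Each value $q$ occurs only finitely often in the schedule, so (8) holds when each $\kappa_q$ is close enough to $1$. ∎

*Remark:* Let $T\ge2$ and $q_k=q_0\beta^k$ with $\beta>1$, the schedule used in [10]. Because $\delta_{k_0}\le\max_{\mathcal A}f-f^*$, taking $m$ large makes (8) hold for any prescribed factors with $1-\kappa_q=O(q^{-2})$. This includes the explicit factors of [10, App. C].

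## Appendix B
## Proof of Theorem 2

Since $\theta_{q_j}\ge q_0\theta_{q_0}/q_j$, the product $P$ in (7) tends to $0$ as $k\to\infty$. As $F_{\bar q}(\boldsymbol\alpha^k)\le u_k$, it follows that

$$\limsup_kF_{\bar q}(\boldsymbol\alpha^k)\le F_{q_m}(\mathbf z)\qquad\forall\,m\ge0,\ \mathbf z\in\mathcal A.$$

Letting $m\to\infty$ shows that every cluster point of $\{\boldsymbol\alpha^k\}$ minimizes the continuous function $F_{\bar q}$. The minimizer is unique and $\mathcal A$ is compact, so the sequence converges to it. ∎

## Appendix C
## Almost Cyclic Orders

This variant is mentioned in [10, App. C]. Suppose that an iteration consists of $N$ exact updates $\mathbf a=\mathbf b^0,\dots,\mathbf b^N=\mathbf b$ that include every coordinate. We show that (3) holds with $\theta=\sigma/(NL)$, so both theorems hold with this constant.

Let $\mathbf w^j$ equal $\theta(\mathbf b-\mathbf z)$ on the coordinates whose last update has occurred by step $j$, and zero elsewhere. Put $\psi_j=F(\mathbf b^j)+\nabla F(\mathbf b^j)'\mathbf w^j$, and let $\varphi_j$ be $H$ plus the tangent plane of $G$ at $\mathbf b^j$. If step $j$ updates coordinate $i$, then

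$$\psi_j\le\varphi_j(\mathbf b^{j-1}+\mathbf w^{j-1})\le\psi_{j-1}+\tfrac12L\theta^2R^2.$$

The first inequality is convexity: $\nabla_i\varphi_j(\mathbf b^j)=0$, and $\mathbf b^{j-1}+\mathbf w^{j-1}$ differs from $\mathbf b^j+\mathbf w^j$ only in coordinate $i$. The second is Taylor's formula about $\mathbf b^{j-1}$. At that point $\varphi_j\le F$, and the two gradients differ only in coordinate $i$, where $\mathbf w^{j-1}$ vanishes.

Summing gives $F(\mathbf b)+\theta\nabla F(\mathbf b)'(\mathbf b-\mathbf z)\le F(\mathbf a)+\tfrac12\theta\sigma R^2$, and strong convexity yields (3). ∎
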